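\documentclass{article}
\usepackage[centering,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\La}{L_{\mathrm{aug}}}
\newcommand{\kp}{k_{\mathrm{p}}}
\newcommand{\ki}{k_{\mathrm{i}}}
\newcommand{\kd}{k_{\mathrm{d}}}
\newcommand{\kpe}{\kp^{\mathrm{eq}}}
\newcommand{\kie}{\ki^{\mathrm{eq}}}
\newcommand{\kde}{\kd^{\mathrm{eq}}}
\newcommand{\kpi}{\kp^{\mathrm{in}}}
\newcommand{\kii}{\ki^{\mathrm{in}}}
\newcommand{\Kp}{K_{\mathrm{p}}}
\newcommand{\Ki}{K_{\mathrm{i}}}
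\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}

\title{A Short Convergence Proof for Saddle-Point PID Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The saddle-point PID (SPPID) dynamics of Centorrino, Hoteit, Balta, and Lygeros solve a constrained program by feedback on its Lagrange multipliers. Their main convergence theorem states that, for convex programs, all trajectories approach the KKT set. We prove it from one inequality and one identity. Written in terms of a clipped constraint error, the anti-windup controller is an ordinary PI law. The squared distance to a KKT point then decreases fast enough to offset any increase of the augmented Lagrangian, so the velocity is square integrable. No invariance principle and no Lipschitz assumption are needed, and each trajectory converges to a single KKT point. The same estimate gives exponential convergence under second-order conditions without strict complementarity, and an explicit $O(t^{-1/2})$ bound on the KKT residual. We also reprove the two contraction theorems for affine constraints by completing squares, with the original rate for equalities and a better rate for inequalities.
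\end{abstract}

\section{Introduction}
This paper concerns continuous-time solvers for the program
\begin{equation}
\label{eq:problem}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,
\end{equation}
with data $f\colon\R^n\to\R$, $h\colon\R^n\to\R^p$, and $g\colon\R^n\to\R^m$ of class $\mathcal C^1$.

Following the view of multipliers as control inputs~\cite{Cerone}, Centorrino, Hoteit, Balta, and Lygeros~\cite{SPPID} regulate $h$ by a PID controller and $g$ by an anti-windup PI controller. They identify the closed loop, called SPPID, with a primal--dual flow of the augmented Lagrangian~\cite[Theorem~3.1]{SPPID}. Their main convergence result~\cite[Theorem~3.2]{SPPID} says that, for convex programs and all admissible gains, the trajectories approach the set of Karush--Kuhn--Tucker (KKT) points.

The proof in~\cite{SPPID} differentiates a weighted squared distance to a KKT point. This derivative can vanish away from the equilibria, so a second argument has to determine the largest invariant set on which it vanishes. We therefore ask:
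\begin{center}
\emph{Can convergence be read directly from a dissipation inequality?}
\end{center}
It can, once the augmented Lagrangian is added to a multiple of the squared distance.

\subsubsection*{Literature review}
The squared distance has been the standard Lyapunov function for saddle flows since~\cite{AHU}, and it is usually combined with an invariance argument~\cite{CGC,DKJ,OPJ,YLM}. The shortest earlier proof we know for augmented flows with nonlinear inequality constraints and a merely convex cost is that of Liu et al.~\cite[Theorem~3.4]{Liu}. It also uses LaSalle's principle, and it gives convergence to a single point. Section~\ref{sec:relation} compares it with ours.

The idea of adding the augmented Lagrangian to the squared distance is taken from Cort\'es and Niederl\"ander~\cite[Theorems~3.3 and~3.6]{CN}. Their dynamics have multipliers for the equalities only. Inequalities enter through an exact penalty whose weight must exceed the size of an optimal multiplier, so their results do not cover the anti-windup controller. Other ingredients are classical. The clipped error is the dual gradient of Rockafellar's augmented Lagrangian~\cite{Rock73}, the identity~\eqref{eq:Ldot} has the form familiar from mixed potentials~\cite{BM}, and the passage from a cluster point to a limit is the Fej\'er--Opial argument~\cite{Opial}.

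Exponential convergence on bounded sets is proved in~\cite{TQL} for strongly convex costs, and in~\cite{OPJ} by error bounds for structured composite problems. For affine constraints, quadratic metrics with a primal--dual cross term appear in~\cite{QL,Davydov}; the ones used below are those of~\cite{SPPID}. Handling the saturation by a sector inequality follows~\cite{DKJ,DJ}.

\subsubsection*{Contributions}
Our theorems carry the same numbers as their counterparts in~\cite{SPPID}. No result of~\cite{SPPID} is used in the proofs.
\begin{enumerate}[label=\textup{(\roman*)}]
\item We give a short proof of the main theorem, Theorem~\ref{thm:main}. It treats both types of constraint in one computation and has no invariant-set step.
\item From the same computation we obtain linear-exponential convergence without strict complementarity (Theorem~\ref{thm:exp}) and a rate for general convex programs (Corollary~\ref{cor:rate}).
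\item We replace the block-matrix estimates behind the two contraction theorems by completions of squares (Theorems~\ref{thm:eq} and~\ref{thm:in}).
\end{enumerate}

\subsubsection*{Outline}
Section~\ref{sec:prelim} fixes notation. The proof of the main theorem is in Section~\ref{sec:unified} and is complete at the end of Theorem~\ref{thm:main}. Sections~\ref{sec:eq} and~\ref{sec:in} treat contraction, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Mathematical Preliminaries}
\label{sec:prelim}
Inequalities and maxima of vectors are taken by components, and $\relu(x):=\max(x,0)$. The Euclidean norm is $\norm{\cdot}$, and $\norm{x}_P^2:=x^\top Px$. The Jacobian of a map $G$ is $J_G$.

\subsubsection*{Optimality Conditions}
Stack the constraints as $G:=(h,g)$ and the multipliers as $y:=(\nu,\xi)$, and set
\[
L(x,y):=f(x)+y^\top G(x),\qquad Y:=\R^p\times\R^m_{\ge0}.
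\]
The KKT set $\K$ consists of the points $z=(x,y)$ with
\[
\nabla_xL(x,y)=0,\qquad h(x)=0,\qquad g(x)\le0,\qquad \xi\ge0,\qquad \xi_jg_j(x)=0\ \text{ for all } j.
\]
Suppose that $f$ and the $g_j$ are convex and $h$ is affine. Then every $(x^\star,y^\star)\in\K$ satisfies
\begin{equation}
\label{eq:saddle}
L(x^\star,y)\le f(x^\star)\le L(x,y^\star)\qquad\text{for all } x\in\R^n,\ y\in Y.
\end{equation}
The left inequality holds because $x^\star$ is feasible. The right one holds because the convex function $L(\cdot,y^\star)$ is stationary at $x^\star$, where it equals $f(x^\star)$. In particular $x^\star$ solves~\eqref{eq:problem}, and we write $f^\star:=f(x^\star)$. In fact $\K$ is exactly the set of saddle points of $L$ on $\R^n\times Y$~\cite[Theorem~28.3]{Rock70}, and is therefore convex.

The \emph{linear independence constraint qualification} (LICQ) holds at $x^\star$ if the gradients $\nabla G_j(x^\star)$ with $G_j(x^\star)=0$ are linearly independent. A direction $v$ is \emph{critical} at $z^\star\in\K$ if $J_h(x^\star)v=0$ and $\nabla g_j(x^\star)^\top v\le0$ for every active $g_j$, with equality when $\xi_j^\star>0$. The \emph{second-order sufficient condition} (SOSC) holds at $z^\star$ if the data are twice differentiable at $x^\star$ and $v^\top\nabla_x^2L(z^\star)v>0$ for all critical $v\ne0$.

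\subsubsection*{Function Classes}
Let $\varphi$ be $\rho$-strongly convex and $\ell$-smooth, that is, $\varphi-\frac\rho2\norm{\cdot}^2$ is convex and $\nabla\varphi$ is $\ell$-Lipschitz, with $0<\rho\le\ell$. Then the increments $v=x-x'$ and $r=\nabla\varphi(x)-\nabla\varphi(x')$ obey~\cite[Section~2.1]{Nesterov}
\begin{equation}
\label{eq:coco}
\rho\norm{v}^2\le v^\top r,\qquad \norm{r}^2\le\ell\,v^\top r.
\end{equation}

\subsubsection*{Contraction Theory}
A vector field $F$ is \emph{contracting with rate $c>0$} in $\norm{\cdot}_P$, where $P\succ0$, if
\[
(z-z')^\top P\bigl(F(z)-F(z')\bigr)\le-c\norm{z-z'}_P^2\qquad\text{for all } z,z'.
\]
Equivalently, $E:=\frac12\norm{z-z'}_P^2$ satisfies $\dot E+2cE\le0$ along all pairs of solutions. Letting $z'\to z$ gives $PJ_F+J_F^\top P\preceq-2cP$ wherever $J_F$ exists, which is the log-norm condition used in~\cite{SPPID}. Convergence is \emph{linear-exponential}~\cite{weak} if the error has an upper bound that decreases linearly until some time and exponentially from then on.

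\section{Unified Analysis for Nonlinear Programs}
\label{sec:unified}

\subsection{SPPID as PI Control of a Clipped Error}
Fix gains $\kpe,\kde\ge0$ and $\kie,\kpi,\kii>0$, and let $M(x):=I_n+\kde J_h(x)^\top J_h(x)$. The SPPID dynamics of~\cite{SPPID} are
\begin{equation}
\label{eq:sppid}
\begin{cases}
M(x)\dot x=-\nabla f(x)-J_h(x)^\top\bigl(\nu+\kpe h(x)\bigr)-J_g(x)^\top\relu\bigl(\xi+\kpi g(x)\bigr),\\
\dot\nu=\kie h(x),\\
\dot\xi=\kii\bigl(\relu(\xi+\kpi g(x))-\xi\bigr),
\end{cases}
\end{equation}
and the augmented Lagrangian is
\[
\La(z):=f(x)+\nu^\top h(x)+\frac{\kpe}{2}\norm{h(x)}^2+\frac{1}{2\kpi}\Bigl(\norm{\relu(\xi+\kpi g(x))}^2-\norm{\xi}^2\Bigr).
\]
We abbreviate~\eqref{eq:sppid} as $\dot z=F(z)$. A \emph{trajectory} is any maximal forward solution, from any initial point in $\R^{n+p+m}$. As $F$ is continuous, trajectories exist, and bounded ones are defined for all $t\ge0$.

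Put $\Kp:=\diag(\kpe I_p,\kpi I_m)$ and $\Ki:=\diag(\kie I_p,\kii\kpi I_m)$. Define the \emph{clipped error} and the \emph{PI output} by
\[
e:=\bigl(h(x),\ \max(g(x),-\xi/\kpi)\bigr),\qquad
u:=y+\Kp e=\bigl(\nu+\kpe h(x),\ \relu(\xi+\kpi g(x))\bigr).
\]
Then~\eqref{eq:sppid} reads
\begin{equation}
\label{eq:pi}
M(x)\dot x=-\nabla_xL(x,u),\qquad \dot y=\Ki e,
\end{equation}
where the gradient is taken with $u$ held fixed. The vector $e$ differs from $G(x)$ only in saturated inequality components, and there $e_j>G_j(x)$ and $u_j=0$. Hence
\begin{equation}
\label{eq:clip}
u\in Y,\qquad (u-y')^\top e\le(u-y')^\top G(x)\quad\text{for all } y'\in Y.
\end{equation}

\begin{theorem}[Equilibria and gradient structure]
\label{thm:structure}
For the dynamics~\eqref{eq:sppid}:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the set of equilibria is $\K$, and $u=y$ on this set;
\item $\dot x=-M(x)^{-1}\nabla_x\La(z)$ and $\dot y=\Ki\nabla_y\La(z)$.
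\end{enumerate}
\end{theorem}
\begin{proof}
The maximum of two numbers is zero exactly when both are nonpositive and their product is zero. So $e=0$ is equivalent to the KKT conditions other than stationarity. When $e=0$ we have $u=y$, and $\dot x=0$ is stationarity. This gives (i). Since $(\frac12\relu^2)'=\relu$, we have $\nabla_x\La=\nabla_xL(x,u)$ and $\nabla_y\La=e$, so (ii) is~\eqref{eq:pi}.
\end{proof}

\subsection{Convergence in the Convex Setting}

\begin{assumption}[Convex program]
\label{ass:convex}
The functions $f$ and $g_j$ are convex and $\mathcal C^1$, $h(x)=Ax-b$, and $\K\ne\emptyset$.
\end{assumption}
The hypotheses of~\cite{SPPID} imply this assumption, since a solvable convex program satisfying Slater's condition has a KKT point. The cases $p=0$ and $m=0$ are allowed. The matrix $M=I_n+\kde A^\top A$ is now constant. For $\kpe>0$ we set
\[
P:=\diag(M,\Ki^{-1}),\qquad \kappa:=\max\bigl(\kie/\kpe,\ \kii\bigr),\qquad\text{so that } \Ki\preceq\kappa\Kp.
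\]

\begin{theorem}[Convergence to a KKT point]
\label{thm:main}
Let Assumption~\ref{ass:convex} hold, and let $\kde\ge0$ and $\kpe,\kie,\kpi,\kii>0$. Then
\begin{enumerate}[label=\textup{(\roman*)}]
\item each point of $\K$ is stable, and each trajectory of~\eqref{eq:sppid} converges to a point of $\K$;
\item if $f$ is strictly convex and LICQ holds at the minimizer, then $\K$ is a single point, which is globally asymptotically stable.
\end{enumerate}
\end{theorem}
\begin{proof}
Take any $z^\star\in\K$ and let $V:=\frac12\norm{z-z^\star}_P^2$.

\textbf{Two derivatives.} We use in turn $y=u-\Kp e$, convexity of $L(\cdot,u)$ together with~\eqref{eq:clip}, and~\eqref{eq:saddle}:
\begin{align}
\dot V&=(x^\star-x)^\top\nabla_xL(x,u)+(u-y^\star)^\top e-\norm{e}_{\Kp}^2\notag\\
&\le L(x^\star,u)-L(x,u)+(u-y^\star)^\top G(x)-\norm{e}_{\Kp}^2\notag\\
&=L(x^\star,u)-L(x,y^\star)-\norm{e}_{\Kp}^2\ \le\ -\norm{e}_{\Kp}^2.\label{eq:Vdot}
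\end{align}
By Theorem~\ref{thm:structure}(ii) and the chain rule,
\begin{equation}
\label{eq:Ldot}
\tfrac{d}{dt}\La=-\norm{\dot x}_M^2+\norm{e}_{\Ki}^2.
\end{equation}
Since $\Ki\preceq\kappa\Kp$, the function $W:=\La-f^\star+2\kappa V$ satisfies
\begin{equation}
\label{eq:Wdot}
\dot W\le-\norm{\dot x}_M^2-\norm{e}_{\Ki}^2=-\norm{F(z)}_P^2.
\end{equation}

\textbf{Convergence.} By~\eqref{eq:Vdot}, $z^\star$ is stable and each trajectory is bounded. So $W$ is bounded along it, and~\eqref{eq:Wdot} gives $\int_0^\infty\norm{F(z(t))}_P^2\,dt<\infty$. Choose $t_k\to\infty$ such that $F(z(t_k))\to0$ and $z(t_k)$ has a limit $\bar z$. Then $F(\bar z)=0$, that is, $\bar z\in\K$. By~\eqref{eq:Vdot} with $z^\star=\bar z$, the distance $\norm{z(t)-\bar z}_P$ is nonincreasing, so $z(t)\to\bar z$. This proves (i).

\textbf{Uniqueness.} Strict convexity makes the minimizer unique. The multipliers of its inactive constraints vanish, and stationarity determines the others by LICQ. Thus (ii) follows from (i).
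\end{proof}

Inequality~\eqref{eq:Wdot} also gives rates. The decay is exponential as soon as $\norm{F(z)}_P$ is comparable to $\norm{z-z^\star}_P$. Error bounds of this kind are classical under second-order conditions~\cite{HG}; we include a direct proof.

\begin{theorem}[Exponential convergence on bounded sets]
\label{thm:exp}
In the setting of Theorem~\ref{thm:main}, let LICQ and SOSC hold at $z^\star\in\K$. Then $\K=\{z^\star\}$, and for each $R>0$ there are $N,c>0$ such that
\[
\norm{z(t)-z^\star}_P\le N\exp(-ct)\,\norm{z(0)-z^\star}_P\qquad\text{whenever } \norm{z(0)-z^\star}_P\le R.
\]
In particular, every trajectory converges linear-exponentially.
\end{theorem}
\begin{proof}
\textbf{Error bound.} Write $z-z^\star=(v,w)$, $H:=\nabla_x^2L(z^\star)$, and $J:=J_G(x^\star)$. Up to $o(\norm{z-z^\star})$, the error $e$ equals the vector $e'$ given by
\[
e_j':=\begin{cases}
(Jv)_j&\text{for equalities, and for inequalities with } y_j^\star>0,\\
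\max\bigl((Jv)_j,-w_j/\kpi\bigr)&\text{for inequalities with } G_j(x^\star)=y_j^\star=0,\\
-w_j/\kpi&\text{for inequalities with } G_j(x^\star)<0.
\end{cases}
\]
To the same accuracy, $F(z)$ equals $F'(v,w):=\bigl(-M^{-1}(Hv+J^\top(w+\Kp e')),\ \Ki e'\bigr)$, a continuous and positively homogeneous map.

Suppose $F'(v,w)=0$, so that $e'=0$ and $Hv+J^\top w=0$. From $e'=0$, the direction $v$ is critical, $w_j=0$ for inactive constraints, and $w_j(Jv)_j=0$ for all $j$. Therefore $v^\top Hv=-w^\top Jv=0$. SOSC gives $v=0$, and then LICQ gives $w=0$.

Thus $F'$ has no zero on the unit sphere, and the ratio $\norm{F(z)}_P/\norm{z-z^\star}_P$ stays between two positive constants near $z^\star$. In particular $z^\star$ is isolated in the convex set $\K$, so $\K=\{z^\star\}$. The ratio is then continuous and positive for all $z\ne z^\star$. By compactness, there are $\sigma,\Lambda>0$ with
\[
\sigma\norm{z-z^\star}_P\le\norm{F(z)}_P\le\Lambda\norm{z-z^\star}_P\qquad\text{on the ball } \norm{z-z^\star}_P\le R.
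\]

\textbf{Decay.} This ball is forward invariant by~\eqref{eq:Vdot}. Since $\La(z^\star)=f^\star$ and $\norm{\nabla\La}_{P^{-1}}=\norm{F}_P$, integration along segments from $z^\star$ gives $|\La-f^\star|\le\Lambda V$ on it. Hence $U:=W+\Lambda V$ satisfies
\[
2\kappa V\le U\le2(\kappa+\Lambda)V,\qquad \dot U\le-2\sigma^2V\le-\frac{\sigma^2}{\kappa+\Lambda}\,U.
\]
The bound follows with $N=\sqrt{1+\Lambda/\kappa}$ and $c=\sigma^2/(2\kappa+2\Lambda)$. Replacing the exponential by its chord on an initial interval gives a linear-exponential bound.
\end{proof}

Without second-order conditions, the KKT residual $\norm{F(z)}_P$ still decays at an explicit rate. The next bound is an analogue of Brezis's $1/t$ estimate for convex gradient flows~\cite{Brezis}.

\begin{corollary}[Decay of the KKT residual]
\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, trajectories are unique, and for all $z^\star\in\K$ and $t>0$,
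\[
\norm{F(z(t))}_P\le\frac{\sqrt{1+3\kappa t}}{t}\,\norm{z(0)-z^\star}_P.
\]
\end{corollary}
\begin{proof}
The function $\La$ is convex in $x$, because $\relu^2$ is convex and nondecreasing. It is concave in $y$, because $e_j$ depends on $y$ only through $y_j$ and is nonincreasing in it. Adding the four tangent inequalities at $z$ and $z'$ for $\La(x',y)$ and $\La(x,y')$ gives $(z-z')^\top P(F(z)-F(z'))\le0$. So the distance between two trajectories is nonincreasing, which gives uniqueness. Comparing a trajectory with its time shifts shows that $\norm{F(z(t))}_P$ is nonincreasing.

Expanding the squares in $\La$ and using $u^\top e=u^\top G(x)$, we find
\[
\La=f(x)+y^\top e+\tfrac12\norm{e}_{\Kp}^2=L(x,u)-\tfrac12\norm{e}_{\Kp}^2.
\]
Young's inequality gives $|(y-y^\star)^\top e|\le\frac12\norm{e}_{\Kp}^2+\kappa V$. With $(y^\star)^\top e\ge(y^\star)^\top G(x)$, convexity, and~\eqref{eq:saddle}, it follows that
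\begin{align*}
\La&\ge L(x,y^\star)+(y-y^\star)^\top e+\tfrac12\norm{e}_{\Kp}^2\ge f^\star-\kappa V,\\
\dot V&\le f^\star-L(x,u)+(y-y^\star)^\top e\le f^\star-\La+\kappa V.
\end{align*}
Hence $0\le W\le3\kappa V-\dot V$. For $0\le\tau\le t$, inequality~\eqref{eq:Wdot} now yields
\[
(t-\tau)\norm{F(z(t))}_P^2\le W(\tau)\le3\kappa V(0)-\dot V(\tau).
\]
Integrating over $\tau$ gives $\frac{t^2}{2}\norm{F(z(t))}_P^2\le(1+3\kappa t)V(0)$.
\end{proof}

\subsection{Relation to the Invariance Proofs}
\label{sec:relation}
The bound~\eqref{eq:Vdot} itself is known. In~\cite{SPPID} it is reached through separate estimates for the cost, the constraint Jacobians, and the saturation. In~\cite[Lemma~3.3]{Liu} it follows from an exact identity with five nonnegative terms. That paper allows conic constraints. In our notation it takes $\kde=0$, $\Ki=\kappa\Kp$, and $\xi(0)\ge0$, and it assumes locally Lipschitz derivatives.

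Both proofs then study the trajectories along which $\dot V=0$. They show that on such a trajectory the multiplier is constant, that $x$ is feasible and complementary to it, that $x$ is optimal, and finally that $x$ is stationary. For the last step,~\cite{Liu} differentiates the Lagrangian along that trajectory. LaSalle's principle transfers the conclusion to all trajectories.

Here the identity~\eqref{eq:Ldot} replaces this entire stage. It holds along every trajectory, and its only positive term is the one that~\eqref{eq:Vdot} controls. As a result, the cases of equality in~\eqref{eq:Vdot} never have to be identified. This is also why the remainder terms tracked in~\cite{Liu} can be discarded at once.

\section{Equality-Constrained Problems}
\label{sec:eq}
Let $m=0$ and $h(x)=Ax-b$, and drop the superscripts on the gains.

\begin{assumption}[Strong convexity and full row rank]
\label{ass:strong}
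The cost $f$ is $\rho$-strongly convex and $\ell$-smooth, and $\amin I\preceq AA^\top\preceq\amax I$ with $\amin>0$.
\end{assumption}

\begin{theorem}[Contraction for affine equalities]
\label{thm:eq}
Under Assumption~\ref{ass:strong}, for all $\kp,\kd\ge0$ and $\ki>0$, the dynamics~\eqref{eq:sppid} are contracting with rate $c$ in $\norm{\cdot}_{P_{\mathrm{eq}}}$, where
\[
P_{\mathrm{eq}}=\begin{bmatrix}M&\alpha A^\top\\ \alpha A&\ki^{-1}I_p\end{bmatrix},\qquad
\alpha=\frac12\min\Bigl\{\frac1{\ell+\kp\amax},\frac{\rho}{\ki\amax}\Bigr\},\qquad
c=\frac{\alpha\ki\amin}{2(1+\kd\amax)}.
\]
\end{theorem}
\begin{proof}
We have $P_{\mathrm{eq}}\succ0$ because $M\succeq I_n$ and $\alpha^2\ki\amax\le\frac14$. For two solutions, let $v$, $w$, and $r$ be the increments of $x$, $\nu$, and $\nabla(f+\frac{\kp}{2}\norm{h}^2)$. Put $q:=A^\top w$ and $s:=v^\top r$. Then $M\dot v=-r-q$ and $\dot w=\ki Av$, so
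\[
E=\tfrac12\norm{v}_M^2+\alpha q^\top v+\tfrac1{2\ki}\norm{w}^2,\qquad
\dot E=-s+\alpha\ki\norm{Av}^2-\alpha q^\top M^{-1}(r+q).
\]
By~\eqref{eq:coco}, $M\preceq(1+\kd\amax)I_n$, and the definitions of $\alpha$ and $c$,
\[
\alpha\ki\norm{Av}^2\le\frac s2,\qquad c\norm{v}_M^2\le\frac s4,\qquad
\frac c{\ki}\norm{w}^2\le\frac\alpha2\norm{q}_{M^{-1}}^2,\qquad \alpha\norm{r}^2\le\frac s2.
\]
The first three bounds and a completion of the square in $q$ give
\[
\dot E+2cE\le-\frac s4-\alpha q^\top M^{-1}(r-2cMv)-\frac\alpha2\norm{q}_{M^{-1}}^2
\le-\frac s4+\frac\alpha2\norm{r-2cMv}_{M^{-1}}^2.
\]
Finally, $\norm{r-2cMv}_{M^{-1}}^2=\norm{r}_{M^{-1}}^2-4c(s-c\norm{v}_M^2)\le\norm{r}^2$. The fourth bound then gives $\dot E+2cE\le0$.
\end{proof}

\section{Inequality-Constrained Problems}
\label{sec:in}
Now let $p=0$ and $g(x)=Ax-b$, and again drop the superscripts. The dynamics are
\begin{equation}
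\label{eq:sppi}
\dot x=-\nabla f(x)-A^\top u,\qquad \dot\xi=\ki(u-\xi),\qquad u=\relu\bigl(\xi+\kp(Ax-b)\bigr).
\end{equation}

\begin{theorem}[Contraction for affine inequalities]
\label{thm:in}
Let Assumption~\ref{ass:strong} hold, let $\kp,\ki>0$, and choose any
\[
\gamma>\max(\ki,\ \kp\amax,\ \gamma_0),\qquad
\gamma_0:=\frac23(\ell+\ki)+\frac{3\ki\kp\amin}{8\rho}+\frac{5\ki^2}{12\rho}.
\]
Then~\eqref{eq:sppi} is contracting with rate $c$ in $\norm{\cdot}_{P_{\mathrm{in}}}$, where
\[
P_{\mathrm{in}}=\begin{bmatrix}\gamma I_n&A^\top\\ A&\frac{\gamma}{\ki\kp}I_m\end{bmatrix},\qquad
c=\frac{3\ki\kp\amin}{8\gamma}.
\]
\end{theorem}
\begin{proof}
We have $P_{\mathrm{in}}\succ0$ because $\gamma^2>\ki\kp\amax$. For two solutions, let $v$, $w$, $r$, and $\delta$ be the increments of $x$, $\xi$, $\nabla f$, and $u-\xi$. Put $q:=A^\top w$, $\eta:=A^\top\delta$, and $s:=v^\top r$. Then
\[
\dot v=-r-q-\eta,\qquad \dot w=\ki\delta,\qquad
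E=\tfrac\gamma2\norm{v}^2+q^\top v+\tfrac{\gamma}{2\ki\kp}\norm{w}^2.
\]

\textbf{Sector inequality.} The difference quotients of $\relu$ lie in $[0,1]$, so $\norm{w+\delta}^2\le(w+\delta)^\top(w+\kp Av)$. Equivalently, $w^\top\delta-\kp(q+\eta)^\top v\le-\norm{\delta}^2$. Since $\frac{\gamma}{\kp}\norm{\delta}^2\ge\norm{\eta}^2$ and $\amin\norm{w}^2\le\norm{q}^2$, we obtain
\[
\dot E\le-\gamma s-\norm{\eta}^2+\ki\eta^\top v-q^\top(r+q+\eta),\qquad
2cE\le c\gamma\norm{v}^2+2c\,q^\top v+\tfrac38\norm{q}^2.
\]

\textbf{Completing squares.} The terms containing $\eta$ sum to at most $\frac14\norm{\ki v-q}^2$. With $\theta:=\frac{\ki}{2}-2c$, this gives
\begin{align*}
\dot E+2cE&\le-\gamma s+\bigl(c\gamma+\tfrac14\ki^2\bigr)\norm{v}^2-q^\top(r+\theta v)-\tfrac38\norm{q}^2\\
&\le-\gamma s+\bigl(c\gamma+\tfrac14\ki^2\bigr)\norm{v}^2+\tfrac23\norm{r+\theta v}^2.
\end{align*}
As $0<2c\le\frac34\ki$, we have $|\theta|\le\frac{\ki}{2}$. By~\eqref{eq:coco}, $\norm{r+\theta v}^2\le(\ell+\ki)s+\frac14\ki^2\norm{v}^2$ and $\norm{v}^2\le s/\rho$. Therefore $\dot E+2cE\le(\gamma_0-\gamma)s\le0$.
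\end{proof}

\begin{remark}[Comparison of rates]
Theorem~5.1 of~\cite{SPPID} is the same statement with $\gamma_0$ replaced by
\[
\frac23\ell+\frac{3\ki\kp\amin}{8\rho}+\frac{2\chi(\chi+2\ell)}{3\rho},\qquad
\chi:=\kp\amax+\frac{3\ki\amin}{4\amax}+\ki\sqrt{\frac{\amax}{\amin}}.
\]
This exceeds $\gamma_0$, because $\chi\ge\ki$ and $\ell\ge\rho$. So Theorem~\ref{thm:in} contains that result, with its metric and its rate. For fixed $\ki$, the rate certified in~\cite{SPPID} tends to zero as $\kp\to\infty$. The supremum of the rates in Theorem~\ref{thm:in} tends instead to $\min\{\rho,\ 3\ki\amin/(8\amax)\}$. In continuous time, the contraction rate therefore stays bounded away from zero at high proportional gain.
\end{remark}

\section{Discussion and Conclusion}
\label{sec:conclusion}
Convergence of SPPID on convex programs comes from a balance between two of its feedback terms. Integral action raises the augmented Lagrangian at rate $\norm{e}_{\Ki}^2$, while proportional action lowers $V$ at rate at least $\norm{e}_{\Kp}^2$. Weighting the two functions by the ratio of the gains gives~\eqref{eq:Wdot}. Derivative action affects only the metric.

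The arguments above cover all the global convergence theorems of~\cite{SPPID}. We have not revisited its local result for nonlinear equality constraints or its limit of infinite derivative gain. The rate in Theorem~\ref{thm:exp} depends on an error-bound constant obtained by compactness. It does not reproduce the closed-form local rate computed within the proof of~\cite[Theorem~3.3]{SPPID}, which uses strict complementarity and is not part of that theorem's statement.

\end{document}
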